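\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{\bf Limits to loss reduction in microgrids through distributed
PI-control with passive dynamic communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed PI-control lowers the transient resistive losses of a
droop-controlled microgrid. We determine how far it can lower them, at a
fixed integral gain, when the averaging Laplacian is replaced by any stable,
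passive, linear time-invariant communication layer. The model is linearized
and has identical inverters, a uniform resistance-to-reactance ratio, white
power disturbances and exact measurements. For every connected network, we
express the infimum of the squared $\mathcal H_2$ norm through an explicit
three-parameter problem for each Laplacian eigenvalue. It follows that no such
layer prevents the losses from growing linearly with the network size, if the
line susceptances are bounded below. In contrast, the known poor performance
on highly connected networks can be avoided. With static undirected
averaging, the relative loss reduction tends to zero as the algebraic
connectivity grows. We construct nearest-neighbor controllers that remove a
fixed fraction of the losses on every network, and we find the supremum of the
fractions that can be guaranteed. Finally, as the inverse integral gain $k$
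tends to zero on a fixed network, the least losses are of order $k^{3/2}$,
against order $k$ for the standard design.
\end{abstract}

\section{Introduction}
Inverters in an islanded microgrid commonly share the load through frequency
droop control, which leaves a static frequency error. The distributed
averaging proportional-integral (DAPI) controller removes this error. It
places an integrator at each inverter and preserves load sharing by averaging
the integrator states over a communication network \cite{SP2013}.

Regulating the frequency under persistent disturbances causes power flows, and
hence resistive losses, which can be computed as an $\mathcal H_2$ norm
\cite{TBG2015}. Tegling, Andreasson, Simpson-Porco and Sandberg
\cite{TASS2016} showed that DAPI control makes these losses smaller than droop
control alone. They assumed identical inverters, a uniform
resistance-to-reactance ratio, and a communication Laplacian proportional to
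the susceptance Laplacian. Their formula shows two limitations. The losses
still grow linearly with the number of inverters, which they suggested is
fundamental, and the improvement fades as the network becomes more connected.
They conjectured that a less restricted design would reduce the losses further.

Later work has optimized static communication gains numerically
\cite{WDJ2016}, refined the tuning of the proportional design and included
measurement noise \cite{ATSJ2017,FTS2018}, and treated other quadratic costs
\cite{PSMD2019}. Communication delays have been studied for their effect on
stability \cite{SDF2017}. We know of no earlier lower bound on the losses that
covers communication layers with dynamics of their own.

Here we keep the physical model and the integral gain of \cite{TASS2016}, and
let the communication layer be any stable, passive, linear time-invariant
system that enforces consensus in steady state. Our main result is the exact
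infimum of the losses over this class. It shows that the first limitation is
fundamental for the whole class, while the second is not. Passing each message
through one first-order filter already removes a fixed fraction of the losses
on every network. We compute the best fraction that can be guaranteed and
approach it with nearest-neighbor controllers of higher order.

The lower bound rests on the integral constraints that Bode \cite{Bode} and
Fano \cite{Fano} derived for broadband matching. Scruggs \cite{Scruggs2025}
showed that $\mathcal H_2$ design with passive feedback can be posed as a
convex problem, and bounded its value through finite-dimensional truncations.
Our problem has the additional constraint of a prescribed high-frequency gain,
and we solve it analytically. The constructions borrow two ideas from
piezoelectric vibration damping: resonant shunts \cite{HvF1991}, and
electrical networks that imitate the structure they damp \cite{AdIP2002}. They
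also use the classical low-pass to band-pass substitution.

Section~\ref{sec:setup} defines the model and the class of layers.
Section~\ref{sec:analysis} states the performance limit, and
Section~\ref{sec:design} treats controller design.
Section~\ref{sec:discussion} discusses the scope of the results. The longer
proofs are in the appendix.

\section{Problem setup}\label{sec:setup}
\subsection{Network and inverter model}
We consider a connected, Kron-reduced network of $N\ge2$ inverters. Its line
susceptances $b_{ij}>0$ and conductances define weighted Laplacians $L_B$ and
$L_G$. The eigenvalues of $L_B$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$,
with real orthonormal eigenvectors $q_n$. As in \cite{TASS2016}, the phase
angles $\theta$, frequencies $\omega$ and secondary inputs $\Omega$, measured
from an operating point, obey
\begin{align}
\dot\theta&=\omega,\qquad
\tau\dot\omega=-\omega-mL_B\theta+\Omega+w,\label{eq:plant}\\
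k\dot\Omega&=-\omega-L_C\Omega.\label{eq:dapi}
\end{align}
Here $w$ is white noise of unit intensity and $L_C$ is the communication
layer. Two assumptions from \cite{TASS2016} are in force throughout:
\begin{enumerate}
\item[(i)] The droop gain $m$, the time constant $\tau$ and the inverse
integral gain $k$ are positive and common to all inverters.
\item[(ii)] $L_G=\alpha L_B$ for some $\alpha>0$.
\end{enumerate}

\subsection{Passive communication layers}
The third assumption in \cite{TASS2016} is $L_C=\gamma L_B$. We instead let
$L_C$ be a system with an $N\times N$ transfer matrix $L_C(s)$, and call it
\emph{admissible} if
\begin{enumerate}
\item[(A1)] $L_C(s)$ is analytic at every point of the half-plane
$\re s\ge0$, bounded on it, and real for real $s$;
\item[(A2)] $L_C(s)+L_C(s)^*\succeq0$ for $\re s\ge0$;
\item[(A3)] the kernel of $L_C(0)$ is spanned by $\one=(1,\dots,1)^T$.
\end{enumerate}
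The class contains the Laplacians of all connected undirected graphs and all
strongly connected weight-balanced digraphs. By diagonal dominance, these
remain admissible when the values received from neighbors have arbitrary
constant delays. The layer may have any order and need not commute with $L_B$.

Every admissible layer gives a stable map from $w$ to
$(\theta,\omega,\Omega)$. Under a constant disturbance, the steady state has
$\omega=0$ and equal inputs $\Omega_i$, so the purpose of secondary control is
met. Both facts are verified in Appendix~B.

\begin{rem}
Some restriction such as (A2) is needed for $k$ to have a meaning. Without it,
the layer could approximate a negative multiple of $s$ and cancel part of the
term $k\dot\Omega$.
\end{rem}

\subsection{System performance}
Let $H$ be the map from $w$ to $L_G^{1/2}\theta$. Then $\|H\|_2^2$ is the
expected resistive loss in the quadratic approximation. We use the
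dimensionless parameters
\[
\mu_n=m\tau\lambda_n,\qquad \kappa=\sqrt{\tau/k}.
\]
In this notation, \cite[Theorem III.1]{TASS2016} states that droop control
($\Omega=0$) and the layer $L_C=\gamma L_B$ give, respectively,
\begin{equation}\label{eq:old}
\|H_{\rm std}\|_2^2=\frac{\alpha}{2m}(N-1),\qquad
\|H_\gamma\|_2^2=\frac{\alpha}{2m}\sum_{n=2}^N
\Big(1+\frac{\kappa^2}{r_n+\mu_n/(1+r_n)}\Big)^{-1},
\end{equation}
where $r_n=\kappa^2\gamma\lambda_n$. The limit $\gamma\to0$ corresponds to
decentralized integrators, with losses
\[
\|H_0\|_2^2=\frac{\alpha}{2m}\sum_{n=2}^N\frac{\mu_n}{\mu_n+\kappa^2}
=\frac{\alpha}{2m}\sum_{n=2}^N\frac{km\lambda_n}{1+km\lambda_n}.
\]
The \emph{relative loss reduction} of a layer is
$\eta=1-\|H\|_2^2/\|H_{\rm std}\|_2^2$.

\section{Performance analysis}\label{sec:analysis}
\subsection{The least achievable losses}
We write $\xi$ for the Fourier variable and $\beta_+=\max(\beta,0)$. Integrals
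are over the real line unless restricted. For $c,\nu>0$ and
$\beta\in\mathbb R$, put
\[
P(\xi)=c\big((\xi^2-\nu^2)^2+\beta^2\xi^2\big).
\]
Let $\mathcal P$ be the set of triples $(c,\nu,\beta)$ that satisfy
\begin{equation}\label{eq:Pset}
c\nu^4\ge1,\qquad \beta_++\frac1{4\pi}\int_{P<1}\ln\frac1P\,d\xi=1.
\end{equation}
For $\mu>0$, define
\begin{equation}\label{eq:Psi}
\Psi_\mu(c,\nu,\beta)=c(\nu^2-\mu)^2
+c\mu\Big(\kappa^2+\beta^2-\frac{1+2\beta_+^3}{3}\Big)
+\frac{\mu}{4\pi}\int_{P<1}\frac{1-P+P\ln P}{\xi^2}\,d\xi .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions (i)--(ii), every connected network satisfies
\begin{equation}\label{eq:main}
\boxed{\ \inf_{L_C\ \mathrm{admissible}}\|H\|_2^2
=\frac{\alpha}{2m}\sum_{n=2}^NJ(\mu_n),\qquad
J(\mu)=1-\inf_{\mathcal P}\Psi_\mu .\ }
\end{equation}
The infimum is unchanged if $L_C(s)$ is required to be rational and symmetric,
to commute with $L_B$, and to satisfy $L_C(s)\one=0$.
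\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

Each triple in $\mathcal P$ thus certifies a lower bound for all admissible
layers at once. The set $\{P<1\}$ is the frequency band in which the limiting
design absorbs energy, and the equality in \eqref{eq:Pset} is the Bode--Fano
constraint on that absorption. The next result gives the size of the limit in
closed form.

\begin{corollary}\label{cor:bounds}
Let $a=\frac12\big(1+\sqrt{1+8\tau/k}\big)$. Then
\begin{equation}\label{eq:bounds}
\frac1a\|H_0\|_2^2\ \le\ \inf_{L_C\ \mathrm{admissible}}\|H\|_2^2\ \le\
\min\Big(1,\frac8a\Big)\|H_0\|_2^2 .
\end{equation}
The infimum equals $\|H_0\|_2^2$ if and only if
$\tau(m\lambda_N+1/k)\le\frac12$. If all lines have $b_{ij}\ge b>0$, then every
admissible layer satisfies
\begin{equation}\label{eq:linear}
\|H\|_2^2\ge\frac{\alpha kb}{2a(1+2kmb)}\,N .
\end{equation}
\end{corollary}
\begin{proof}
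See Appendix~C.
\end{proof}

On every network, the best passive communication therefore improves on
decentralized integrators by a factor of order $1+\sqrt{\tau/k}$. The bound
\eqref{eq:linear} proves, for all admissible layers, the linear growth that
\cite{TASS2016} suggested to be fundamental.

\subsection{Highly connected networks}
By \eqref{eq:old}, the reduction achieved with $L_C=\gamma L_B$ vanishes as
$\lambda_2\to\infty$. Choosing another undirected graph does not change this.

\begin{proposition}\label{prop:static}
Every constant, symmetric, admissible $L_C$ has
$\eta\le\kappa^2\big(\mu_2^{-1/2}+2\mu_2^{-1}\big)$.
\end{proposition}
\begin{proof}
See Appendix~D.
\end{proof}

With dynamic layers, the reduction has a positive limit.

\begin{theorem}\label{thm:dense}
Write $\sigma=\sin\varphi-\varphi\cos\varphi$. The equations
\begin{equation}\label{eq:etastar}
\boxed{\ \eta^*=\frac{\sin^3\varphi}{3\sigma},\qquad
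\frac{\tau}{k}=\frac13+\frac{\pi^2}{3\sigma^2}\big(\eta^*-\cos^2\varphi\big)\ }
\end{equation}
determine a unique $\varphi\in(0,\pi)$, and hence a number $\eta^*>0$ that
depends only on $\tau/k$. We have $J(\mu)\le1-\eta^*$ for all $\mu>0$, and
$J(\mu)\to1-\eta^*$ as $\mu\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~E.
\end{proof}

Any reduction below $\eta^*$ is thus achievable on every network. Any given
reduction above $\eta^*$ is impossible once $\lambda_2$ is large enough, even
for an all-to-all admissible layer designed for the particular network.

\section{Control design for loss reduction}\label{sec:design}
\subsection{Nearest-neighbor communication}
The layers that prove Theorem~\ref{thm:main} are built from the eigenvectors
of $L_B$. We now give designs in which an inverter communicates only along its
own power lines and knows only their susceptances and $m,k,\tau$. In the
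simplest one, it transmits a filtered copy $\zeta_i$ of its integrator state:
\begin{equation}\label{eq:filter}
k\dot\Omega_i=-\omega_i-\gamma\sum_jb_{ij}(\zeta_i-\zeta_j),\qquad
T\dot\zeta_i=\Omega_i-\zeta_i .
\end{equation}
This is the admissible layer $L_C(s)=\gamma L_B/(1+Ts)$.

\begin{proposition}\label{prop:filter}
With $T=\sqrt{k\tau}$ and $\gamma=mk\sqrt{k/\tau}$, the controller
\eqref{eq:filter} gives
\begin{equation}\label{eq:filternorm}
\|H\|_2^2=\frac{\alpha}{2m}\sum_{n=2}^N
\Big(\frac{(1+\kappa)^2}{1+2\kappa}+\frac{\kappa^3}{(1+\kappa)\mu_n}\Big)^{-1}.
\end{equation}
In particular, $\eta>\kappa^2/(1+\kappa)^2$ on every connected network.
\end{proposition}
\begin{proof}
In the normalization \eqref{eq:G} of the appendix, a mode $\mu$ has
$R=\mu/(s+\kappa)$. Its term in the sum is $2\mu\|g\|_2^2$, where
\[
g=\frac{s^2+\kappa s+\mu}{s^4+a_3s^3+a_2s^2+a_1s+\mu^2},\qquad
a_3=1+\kappa,\quad a_2=2\mu+\kappa+\kappa^2,\quad a_1=(1+\kappa)\mu+\kappa^3 .
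\]
The standard formula for the norm of a fourth-order system yields
\[
2\|g\|_2^2=\frac{a_3(a_2+\kappa^2-2\mu)}{a_1a_2a_3-a_1^2-\mu^2a_3^2}
=\frac{(1+\kappa)(1+2\kappa)}{(1+\kappa)^3\mu+\kappa^3(1+2\kappa)} .
\]
This is \eqref{eq:filternorm}, and each term is below
$(1+2\kappa)/(1+\kappa)^2$.
\end{proof}

With this tuning, each mode of the controller has the same natural frequency
as the corresponding mode of the grid. One pair $(\gamma,T)$ therefore tunes
all modes at once. Controllers of higher order close the remaining gap to
$\eta^*$.

\begin{theorem}\label{thm:local}
For every $\epsilon>0$ there is a nearest-neighbor controller that achieves
$\eta\ge\eta^*-\epsilon$ on every connected network. Its map from $\omega$ to
$\Omega$ is that of \eqref{eq:dapi} with an admissible layer. Its number of
states per inverter, and all its coefficients other than the weights $b_{ij}$,
depend only on $\epsilon,m,k,\tau$.
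\end{theorem}
\begin{proof}
See Appendix~E.
\end{proof}

Table~\ref{tab} compares these guarantees with the optimally tuned design of
\cite{TASS2016} on a complete graph with 50 nodes, the topology used there to
illustrate tuning.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
$\tau/k$ & $1/4$ & $1$ & $4$ & $16$\\ \hline
$L_C=\gamma L_B$ with the best $\gamma$, complete graph & 4.0 & 7.1 & 12.8 & 22.4\\
Guarantee of Proposition~\ref{prop:filter}, any network & 11.1 & 25.0 & 44.4 & 64.0\\
Best possible guarantee $\eta^*$ & 12.7 & 28.3 & 48.8 & 67.9
\end{tabular}
\caption{Relative loss reduction in percent, evaluated from \eqref{eq:old},
Proposition~\ref{prop:filter} and \eqref{eq:etastar}. The first row has $N=50$
and $b_{ij}=m=k=1$.}
\label{tab}
\end{table}

\subsection{Integral action}
Dynamic communication also changes the rate at which stronger integral action
lowers the losses. Since $r+\mu/(1+r)\ge\min(1,\mu/2)$ for $r\ge0$, formula
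\eqref{eq:old} shows that $\inf_\gamma\|H_\gamma\|_2^2$ is of order $k$ as
$k\to0$. The best admissible layers gain a further factor of order $\sqrt k$.

\begin{corollary}\label{cor:smallk}
For a fixed network and fixed $m,\tau$, as $k\to0$,
\[
\inf_{L_C\ \mathrm{admissible}}\|H\|_2^2
=(1+o(1))\,\frac{15\pi}{7}\Big(\frac37\Big)^{3/2}
\frac{\alpha\tr L_B}{\sqrt\tau}\;k^{3/2}.
\]
\end{corollary}
\begin{proof}
See Appendix~F.
\end{proof}

\section{Discussion}\label{sec:discussion}
We have determined the least transient losses that DAPI control can approach
with a passive, linear time-invariant communication layer, in the model of
\cite{TASS2016}. Linear growth with the network size persists throughout this
class. The disappearance of the benefit on highly connected networks does not:
one extra state per inverter prevents it, and \eqref{eq:etastar} gives the
exact limit on what can be guaranteed.

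The results concern losses only. We have not penalized control effort or
modeled measurement noise, which is known to affect DAPI tuning
\cite{FTS2018}. The designs in Theorem~\ref{thm:main} and
Proposition~\ref{prop:filter} leave the dynamics of the mean frequency
unchanged. The design in Theorem~\ref{thm:local} spends only a small part of
its gain on pure integration, so it removes static errors more slowly. The
exact limit for non-identical inverters, and for layers that are not passive,
such as unbalanced digraphs, is not addressed here.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Preliminaries}
We use standard facts on outer functions \cite{Garnett} and on positive real
(PR) functions \cite{AV}, and count the zero function as PR. In particular,
the poles of a rational PR function at $0$ and $\infty$ are simple with
positive residues, and removing them leaves a PR function.

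Measure time in units of $\tau$, and set $S=m\tau L_B$ and
\begin{equation}\label{eq:G}
R(s)=\kappa^2L_C(s/\tau),\qquad K=\kappa^2(sI+R)^{-1},\qquad
G=\big((s^2+s)I+S+sK\big)^{-1}.
\end{equation}
Then $K$ is the map from $-\omega$ to $\Omega$, and $\tau G$ is the map from
$w$ to $\theta$. Taking the change of time scale into account,
\begin{equation}\label{eq:norm}
\|H\|_2^2=\frac{\alpha}{2m}\cdot2\|S^{1/2}G\|_2^2 .
\end{equation}

Let $f$ be analytic for $\re s>0$ and continuous for $\re s\ge0$, $s\ne0$.
Suppose that $f=f_0/s+O(1)$ at $0$ and $f=f_\infty/s+O(s^{-2})$ at $\infty$,
with $f_0,f_\infty$ real. Cauchy's theorem on a half-annulus gives
\begin{equation}\label{eq:cauchy}
\int\re f(\jj\xi)\,d\xi=\pi(f_\infty-f_0).
\end{equation}

\emph{Reflection coefficients.} Let $\cS$ be the set of functions $\rho$ that
are analytic for $\re s>0$, continuous with $|\rho|\le1$ for $\re s\ge0$, real
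for real $s$, and satisfy
\begin{align}
\rho&=1-\frac2s+\frac2{s^2}+\frac{2(v-1)}{s^3}+O(s^{-4})&&(s\to\infty),
\label{eq:inf}\\
\rho&=1-2xs+O(s^2)&&(s\to0)\label{eq:zero}
\end{align}
in the closed half-plane, for some real $v$ and $x$. Let $\cS_r$ be the set of
rational members of $\cS$. Both sets are convex, and $x,v$ are affine in
$\rho$. Define the convex functional
\begin{equation}\label{eq:F}
F(\rho)=2\Big\|\frac{1-\rho}{2s}\Big\|_2^2
=x-\frac1{4\pi}\int\frac{1-|\rho|^2}{\xi^2}\,d\xi .
\end{equation}
The second form follows from $|1-\rho|^2=2\re(1-\rho)-(1-|\rho|^2)$ and from
\eqref{eq:cauchy} for $f=(1-\rho)/s^2$, which reads
\begin{equation}\label{eq:x}
\int\xi^{-2}\re(1-\rho)\,d\xi=2\pi x .
\end{equation}

\emph{Integral constraints.} Let $u\ge0$ be even, with
$\int(1+\xi^2)u\,d\xi<\infty$. Let $B=\prod_z(s-z)/(s+z)$, where $z$ runs over
a finite, possibly empty, list of points with $\re z>0$ that is closed under
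conjugation. Put
\[
\rho[u,B]=B\,O_u,\qquad
O_u(s)=\exp\Big(-\frac1{2\pi}\int\frac{s\,u(\xi)}{s^2+\xi^2}\,d\xi\Big).
\]
The function $O_u$ is outer, with $|O_u|\le1$ and $|O_u(\jj\xi)|^2=e^{-u}$
almost everywhere. Expansion \eqref{eq:inf} is equivalent to
$\ln\rho=-2/s+2(v-\frac13)/s^3+O(s^{-4})$. Expanding $\ln\rho[u,B]$ along the
positive real axis, we see that its coefficients match \eqref{eq:inf} when
\begin{equation}\label{eq:sum}
M:=\frac1{4\pi}\int u\,d\xi+\sum z=1,\qquad
v=\frac13+\frac1{4\pi}\int\xi^2u\,d\xi-\frac13\sum z^3 .
\end{equation}
If $B$ has even degree and $\int\xi^{-2}u\,d\xi<\infty$, they match
\eqref{eq:zero} with
\begin{equation}\label{eq:sumx}
x=\frac1{4\pi}\int\frac{u}{\xi^2}\,d\xi+\sum\frac1z .
\end{equation}
The remainder in \eqref{eq:inf} is valid if $u$ has compact support, and the
one in \eqref{eq:zero} is valid if $u$ is real-analytic near $0$, because
$O_u$ then extends analytically to the point in question. Both are valid if
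$O_u$ is rational. Finally, an outer function is continuous up to the axis
wherever its boundary log-modulus is locally Lipschitz.

\begin{lemma}\label{lem:rational}
Let $\rho=\rho[u,B]$, where $u$ has compact support and $M=1$. There are real
rational functions $\rho_i$, bounded by $1$ for $\re s\ge0$ and satisfying
\eqref{eq:inf}, such that $v_i\to v$ and
$\int(1-|\rho_i|^2)\,d\xi\to\int(1-|\rho|^2)\,d\xi$. If moreover $\rho\in\cS$,
$B$ has even degree and $\int\xi^{-2}u\,d\xi<\infty$, they can be chosen in
$\cS_r$ with $x_i\to x$ and $F(\rho_i)\to F(\rho)$.
\end{lemma}
\begin{proof}
We approximate $u$ in $L^1$ with the weight $1+\xi^2$, or with
$\xi^{-2}+\xi^2$ for the second claim. By density, it suffices to approximate
a continuous even $\tilde u\ge0$ whose support is compact and excludes $0$.
Then $(e^{\tilde u}-1)(1+\xi^2)^3/\xi^2$ is a continuous function of
$1/(1+\xi^2)\in[0,1]$, so it is a uniform limit of positive polynomials $p_i$
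in that variable. The functions
$u_i=\ln\big(1+p_i\xi^2/(1+\xi^2)^3\big)$ satisfy
$|u_i-\tilde u|\le o(1)\,\xi^2/(1+\xi^2)^3$, and so converge in both norms.

Each $O_{u_i}$ is rational, being the stable minimum-phase spectral factor of
the rational function $e^{-u_i}$. The integrals in \eqref{eq:F},
\eqref{eq:sum} and \eqref{eq:sumx}, and the one in the statement, are
continuous in the respective norms. In particular $M_i\to1$. The functions
$\rho_i(s)=\rho[u_i,B](M_is)$ have $M=1$ and the required limits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $\mu>0$. Call $\rho\in\cS$ \emph{feasible} if $x\le1/\mu$ and
$v\le\mu+\kappa^2$. The main step is to minimize the Lagrangian of these two
constraints exactly.

\begin{lemma}\label{lem:lagr}
For $(c,\nu,\beta)\in\mathcal P$, let
\[
\Lambda(\rho)=F(\rho)+(c\nu^4-1)(x-1/\mu)+c(v-\mu-\kappa^2).
\]
Then $\min_{\cS}\Lambda=\inf_{\cS_r}\Lambda=(1-\Psi_\mu(c,\nu,\beta))/\mu$.
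\end{lemma}
\begin{proof}
Let $p_\pm=\sqrt c\,(s^2\pm\beta s+\nu^2)$, so that $p_+p_-=|p_\pm|^2=P$ on
the axis. Take $u=\max(0,-\ln P)$. Take $B=p_-/p_+$ if $\beta>0$, and $B=1$
otherwise. We show that $\rho_\circ=\rho[u,B]$ is a minimizer.

The function $Q=\sqrt c\,(s^2+|\beta|s+\nu^2)/O_u$ is outer, with boundary
modulus $\max(1,P)^{1/2}$. It is therefore continuous and nonzero for
$\re s\ge0$, and $\rho_\circ=p_-/Q$ is continuous there. Since $P(0)\ge1$, we
have $u(0)=0$, and near $0$ either $u=0$ or $u=-\ln P$. Also, $u$ has compact
support, and $M=1$ by \eqref{eq:Pset}. Hence $\rho_\circ\in\cS$. Denote its
parameters by $x_\circ,v_\circ$.

Given $\rho\in\cS$, consider the analytic function
\[
\Phi=p_+p_-\Big(\frac{\rho}{\rho_\circ}-1\Big)=p_+Q\,(\rho-\rho_\circ).
\]
Where $P<1$, we have $|\rho_\circ|^2=P$ and
$\Phi=\bar\rho_\circ(\rho-\rho_\circ)$. Where $P\ge1$, we have
$|\rho_\circ|=1$ and $\Phi=P\bar\rho_\circ(\rho-\rho_\circ)$, and
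$\re\bar\rho_\circ(\rho-\rho_\circ)\le0$ because $|\rho|\le1$. On the whole
axis, therefore,
\[
2\re\Phi\le2\re\bar\rho_\circ(\rho-\rho_\circ)\le|\rho|^2-|\rho_\circ|^2 .
\]
The function $f=\Phi/s^2$ has $f_0=-2c\nu^4(x-x_\circ)$ and
$f_\infty=2c(v-v_\circ)$. By \eqref{eq:F} and \eqref{eq:cauchy},
\[
(F(\rho)-x)-(F(\rho_\circ)-x_\circ)\ge\frac1{2\pi}\int\frac{\re\Phi}{\xi^2}\,d\xi
=-c(v-v_\circ)-c\nu^4(x-x_\circ).
\]
This says that $\Lambda(\rho)\ge\Lambda(\rho_\circ)$. By
Lemma~\ref{lem:rational}, the infimum over $\cS_r$ is the same.

To find the value, insert \eqref{eq:F}, \eqref{eq:sum} and \eqref{eq:sumx}
into $F+(c\nu^4-1)x_\circ+cv_\circ$, and subtract
$c(2\nu^2-\beta^2)(M-1)=0$. The terms in $u$ combine to
$\frac1{4\pi}\int(Pu-1+e^{-u})\xi^{-2}d\xi$. If $\beta>0$, the zeros satisfy
$\sum z=\beta$, $\sum1/z=\beta/\nu^2$ and $\sum z^3=\beta^3-3\beta\nu^2$, and
they contribute $\frac23c\beta^3$. The result is
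\[
c\Big(2\nu^2-\beta^2+\frac{1+2\beta_+^3}{3}\Big)
-\frac1{4\pi}\int_{P<1}\frac{1-P+P\ln P}{\xi^2}\,d\xi .
\]
Subtracting $(c\nu^4-1)/\mu+c(\mu+\kappa^2)$ gives $(1-\Psi_\mu)/\mu$.
\end{proof}

Since $F\ge\Lambda$ on feasible functions, the lemma implies that
\begin{equation}\label{eq:weak}
J(\mu)\le\mu F(\rho)\qquad\text{for every feasible }\rho\in\cS .
\end{equation}

\emph{Step 1: the lower bound.} Let the layer be admissible. For $\re s>0$,
the matrix $Z=sI+S/s+K$ has a positive definite Hermitian part, so
$I-2sG=(Z-I)(Z+I)^{-1}$ is a contraction. The matrix $sG$ is meromorphic at
each point of the axis and bounded to its right, so it is analytic there. As
$R$ is bounded, $sK=\kappa^2I+O(1/s)$ at infinity.

At $s=0$, $K$ has a pole because $R(0)$ is singular. The pole is simple, since
$\|K(s)\|\le\kappa^2/s$ for $s>0$. Its residue $E$ satisfies $R(0)E=ER(0)=0$.
By (A2), $R(0)$ and $R(0)^T$ have the same kernel, so (A3) makes $E$ a nonzero
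multiple of $\one\one^T$. Thus $G$ is analytic at $0$, with $G(0)=(S+E)^{-1}$.
It follows that $G$, $sG$ and $sKG=I-((s^2+s)I+S)G$ are analytic and bounded
for $\re s\ge0$. At $s=0$, the last two equal $0$ and $EG(0)$. This proves the
stability and steady-state claims of Section~\ref{sec:setup}.

It also shows that, for $n\ge2$, the function $\rho_n=1-2s\,q_n^TGq_n$ lies in
$\cS$, with $x=1/\mu_n$ and $v=\mu_n+\kappa^2$. Discarding the off-diagonal
entries of $G$ in the basis $q_n$ and using \eqref{eq:weak}, we obtain
\[
2\|S^{1/2}G\|_2^2\ge\sum_{n=2}^N\mu_nF(\rho_n)\ge\sum_{n=2}^NJ(\mu_n).
\]

\emph{Step 2: the bound \eqref{eq:weak} is sharp on $\cS_r$.} For
$\rho\in\cS_r$, the function $Z_\rho=(1+\rho)/(1-\rho)$ is PR and equals
$s+v/s+O(s^{-2})$ at infinity. It has a pole at $0$, which must be simple with
residue $1/x>0$. Removing both poles shows that $v\ge1/x>0$.

Let $F_0$ be the infimum of $F$ over the feasible members of $\cS_r$. For
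$A>0$, the function
\begin{equation}\label{eq:allpass}
\rho=\frac{s^2-s+A}{s^2+s+A}\qquad\text{has}\qquad v=A,\quad x=F(\rho)=1/A .
\end{equation}
It satisfies both constraints strictly if $\mu<A<\mu+\kappa^2$. A convex
program with finite value and a strictly feasible point has Lagrange
multipliers \cite[Section 8.3]{Luenberger}. That is, there are $\ell,c_0\ge0$
with
\[
F_0=\inf_{\cS_r}\big[F+\ell(x-1/\mu)+c_0(v-\mu-\kappa^2)\big].
\]
Take any $c>c_0$ and define $\nu$ by $c\nu^4=1+\ell$. The left side of the
equality in \eqref{eq:Pset} is continuous in $\beta$, since its integrand is
dominated by the one for $\beta=0$. It is $0$ for $\beta\le-\sqrt2\nu$ and at
least $1$ for $\beta=1$. Hence $(c,\nu,\beta)\in\mathcal P$ for some $\beta$.
Since $v>0$ on $\cS_r$, Lemma~\ref{lem:lagr} gives
\[
F_0\le\inf_{\cS_r}\Lambda+(c-c_0)(\mu+\kappa^2)
\le J(\mu)/\mu+(c-c_0)(\mu+\kappa^2).
\]
Letting $c\downarrow c_0$ and using \eqref{eq:weak}, we get $\mu F_0=J(\mu)$.

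\emph{Step 3: realization by a layer.} Let $\rho\in\cS_r$ be feasible. Since
$1/x\ge\mu$, the function $K_0=Z_\rho-s-\mu/s$ is PR. For $\epsilon>0$, put
\[
K_\epsilon(s)=K_0(s+\epsilon)+\frac{\mu+\kappa^2-v}{s+1/\epsilon},\qquad
R_\epsilon=\frac{\kappa^2}{K_\epsilon}-s,\qquad
g_\epsilon=\frac1{s^2+s+\mu+sK_\epsilon}.
\]
Then $K_\epsilon$ is stable, $sK_\epsilon\to\kappa^2$ at infinity, and
$\re K_\epsilon>0$ for $\re s\ge0$. So $R_\epsilon$ is proper and stable, with
positive real part on the axis. It is therefore PR, and $R_\epsilon(0)>0$.

As $\epsilon\to0$, $g_\epsilon$ tends to $(1-\rho)/(2s)$ almost everywhere on
the axis. We always have $|g_\epsilon(\jj\xi)|\le1/|\xi|$. Near $0$, $K_0$ is
a nonnegative multiple of $1/s$ plus an analytic function, and
$\re\frac{\jj\xi}{\jj\xi+\epsilon}\ge0$. Hence
$\re(1/g_\epsilon)\ge\mu-O(|\xi|)$ near $\xi=0$, uniformly for small
$\epsilon$. Dominated convergence gives $2\|g_\epsilon\|_2^2\to F(\rho)$.

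For each $n\ge2$, Steps 2 and 3 thus provide a function $R_n$ whose cost
$2\mu_n\|g\|_2^2$ is arbitrarily close to $J(\mu_n)$. The layer with
$R=\sum_{n\ge2}R_n(s)q_nq_n^T$ is admissible and has the properties listed in
the theorem. It makes $G$ diagonal in the basis $q_n$, so \eqref{eq:norm}
completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:bounds}}
Throughout this proof, $v=\mu+\kappa^2$.

\emph{Lower bound.} By Steps 2 and 3 above, it suffices to prove
$2\|g\|_2^2\ge1/(av)$ for $g=1/(s^2+s+\mu+sK)$, where $K$ is rational, stable
and PR, with $sK\to\kappa^2$. Such a $K$ equals
$\int\frac{s}{s^2+t^2}\,d\Gamma(t)$, where the positive measure
$d\Gamma=\pi^{-1}\re K(\jj t)\,dt$ has mass $\kappa^2$. Hence
\[
1/g=s^2+s+v-\Delta(s),\qquad \Delta(s)=\int\frac{t^2}{s^2+t^2}\,d\Gamma .
\]
We test $g$ against $g_0=1/(s^2+as+v)$, which has $\|g_0\|_2^2=1/(2av)$. Let
$z_1,z_2$ be the roots of $s^2-as+v$. We take them to be distinct; a double
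root is covered by perturbing $a$ in \eqref{eq:inner}. Put $D=a+1$ and
\[
V(t)=(z_1^2+t^2)(z_2^2+t^2)=(t^2-v)^2+a^2t^2,\qquad
W=a\int\frac{t^2}{V}\,d\Gamma\le\frac{\kappa^2}{a}.
\]
Then $1/g(z_i)=Dz_i-\Delta(z_i)$ and $\Delta(z_1)-\Delta(z_2)=(z_2-z_1)W$, so
\[
\langle g,g_0\rangle=\frac{g(z_1)-g(z_2)}{z_2-z_1}=(D+W)\,g(z_1)g(z_2).
\]
We have $\Delta(z_1)\Delta(z_2)\le\kappa^2\int t^4V^{-1}d\Gamma$. For conjugate
roots this is the Cauchy--Schwarz inequality. For real roots it is Chebyshev's
integral inequality, since both integrands increase with $t^2$. As
$\kappa^2<aD$, it follows that
\[
0<\frac1{g(z_1)g(z_2)}
=D^2v+aD\int\frac{t^2(3v-a^2-t^2)}{V}\,d\Gamma+\Delta(z_1)\Delta(z_2)
\le vD(D+3W).
\]
Since $D(D+3W)\le(D+W)(D+2W)$, we obtain
\begin{equation}\label{eq:inner}
\langle g,g_0\rangle\ge\frac1{v(a+1+2\kappa^2/a)} .
\end{equation}
The right side is $1/(2av)$, because $a^2-a=2\kappa^2$. The Cauchy--Schwarz
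inequality now gives $\|g\|_2^2\ge1/(2av)$.

\emph{Upper bounds.} From \eqref{eq:weak} and \eqref{eq:allpass} with $A=v$,
we get $J(\mu)\le\mu/v$. Next, take $g$ from the proof of
Proposition~\ref{prop:filter}, with parameters $\mu'=\mu+\kappa^2/2$ and
$\kappa'=\kappa/\sqrt2$. Then $\rho=1-2sg$ is feasible, since
$1/\mu'\le1/\mu$ and $\mu'+\kappa'^2=v$. Using $\mu'\ge v/2$ and
$a\le2(1+\kappa')$,
\[
F(\rho)\le\frac{1+2\kappa'}{\mu'(1+\kappa')^2}\le\frac4{v(1+\kappa')}
\le\frac8{av}.
\]
Summing over the modes proves \eqref{eq:bounds}.

\emph{Threshold.} If $v\le\frac12$, the triple $(v^{-2},\sqrt v,1)$ has
$P\ge1$ everywhere and lies in $\mathcal P$. It gives $\Psi_\mu=\kappa^2/v$,
so $J(\mu)=\mu/v$.

If $v>\frac12$, choose a smooth, even, nonzero $u\ge0$ with compact support in
$0<\xi^2<2v-1$, and put $u_{(i)}=\frac1{4\pi}\int\xi^iu\,d\xi$. Consider
$\rho[\epsilon u,B]$ with $B=(s^2-\beta s+\nu^2)/(s^2+\beta s+\nu^2)$.
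Equations \eqref{eq:sum} determine $\beta=1-\epsilon u_{(0)}$ and
$\beta\nu^2=v-\epsilon(u_{(0)}+u_{(2)})+O(\epsilon^2)$. This function is
feasible for small $\epsilon>0$, because $x\to1/v<1/\mu$. By \eqref{eq:F} and
\eqref{eq:sumx},
\[
F=\frac{\beta}{\nu^2}+O(\epsilon^2)
=\frac1v+\frac{\epsilon}{v^2}\big(u_{(2)}-(2v-1)u_{(0)}\big)+O(\epsilon^2)
<\frac1v .
\]
Thus $J(\mu)=\mu/v$ exactly when $\mu+\kappa^2\le\frac12$. This holds for all
modes exactly when it holds for $\mu_N$.

\emph{Linear growth.} We have
$\|H_0\|_2^2=\frac{\alpha}{2m}\tr\big(I-(I+kmL_B)^{-1}\big)$, and the matrix
under the trace increases with $L_B$ in the semidefinite order. For each node,
compare $L_B$ with the Laplacian of a single incident line of weight $b$. This
shows that each diagonal entry is at least $kmb/(1+2kmb)$, which gives
\eqref{eq:linear}. \qed

\subsection{Proof of Proposition~\ref{prop:static}}
We restrict all matrices to $\one^\perp$, where $R\succ0$. The Hermitian part
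of $K(\jj\xi)$ is $X=\kappa^2R(\xi^2I+R^2)^{-1}$, and that of $sG$ is
$\xi^2G^*(I+X)G$. Apply \eqref{eq:x} to each $\rho_n$, multiply by
$\mu_n/(2\pi)$ and sum. Since $G=G^T$, this gives
\[
N-1-2\|S^{1/2}G\|_2^2=\frac1\pi\int\tr\big(S^{1/2}G^*XGS^{1/2}\big)\,d\xi .
\]
The left side is $(N-1)\eta$. In particular, $2\|GS^{1/2}\|_2^2\le N-1$.

For $|\xi|\ge\sqrt{\mu_2}/2$ we have
$\|X\|\le\kappa^2/(2|\xi|)\le\kappa^2/\sqrt{\mu_2}$. These frequencies
contribute at most $(N-1)\kappa^2/\sqrt{\mu_2}$. At the other frequencies, the
Hermitian part of $G^{-1}$ is at least $S-\xi^2I\succeq\frac34S$. Hence
$\|S^{1/2}GS^{1/2}\|\le\frac43$ and $\|GS^{1/2}\|^2\le2/\mu_2$ in the operator
norm. As $\int\tr X\,d\xi=\pi\kappa^2(N-1)$, they contribute at most
$2(N-1)\kappa^2/\mu_2$. \qed

\subsection{Proofs of Theorems~\ref{thm:dense} and \ref{thm:local}}
\emph{Step 1: the parameter $\varphi$.} Denote the right sides in
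\eqref{eq:etastar} by $\eta(\varphi)$ and $v(\varphi)$. Then $v(\pi)=0$, and
$v\sim\frac95\pi^2\varphi^{-4}$ as $\varphi\to0$. Differentiation gives
\[
v'(\varphi)=\pi^2\sigma^{-3}\sin\varphi\,
\big(\sin\varphi\cos\varphi-\varphi\,\eta(\varphi)\big).
\]
This is negative on $[\pi/2,\pi)$. It is also negative on $(0,\pi/2)$, because
$\eta(\varphi)$ is the average over $(0,\varphi)$ of the decreasing function
$t^{-1}\sin t\cos t$ with weight $t\sin t$. Hence $v(\varphi)=\kappa^2$ has a
unique solution.

For any $\varphi\in(0,\pi)$, put $r=\pi/\sigma$, $\beta=-r\cos\varphi$ and
$h=r\sin\varphi$. Let $U(y)=\ln\big(r^2/(y^2+\beta^2)\big)$ for $|y|<h$, and
$U=0$ elsewhere. Integration by parts gives
$\int U\,dy=4(h+\beta\varphi-\pi\beta_+)$ and
$\int y^2U\,dy=\frac49h^3-\frac13\beta^2\int U\,dy$. Since
$h+\beta\varphi=\pi$ and $h^3=3\pi r^2\eta(\varphi)$, we find
\begin{equation}\label{eq:moments}
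\frac1{4\pi}\int U\,dy=1-\beta_+,\quad
\frac1{4\pi}\int y^2U\,dy=v(\varphi)-\frac{1-\beta_+^3}{3},\quad
\frac1{4\pi}\int(1-e^{-U})\,dy=\eta(\varphi).
\end{equation}

\emph{Step 2: the lower bound as $\mu\to\infty$.} Let $v(\varphi)=\kappa^2$.
Consider the triples $(1/(\mu\hat r^2),\sqrt\mu,\beta)$ with $\hat r$ near
$r$, and substitute $|\xi|=\sqrt\mu+y/2$. As $\mu\to\infty$, $P$ tends to
$(y^2+\beta^2)/\hat r^2$. Moreover $P\ge y^2/(4\hat r^2)$, which bounds the
set $\{P<1\}$ in the variable $y$ and justifies dominated convergence below.

The left side of the equality in \eqref{eq:Pset} is continuous in $\hat r$.
Its limit is strictly increasing in $\hat r$ near $r$, and equals $1$ at
$\hat r=r$ by \eqref{eq:moments}. For large $\mu$ we can therefore choose
$\hat r\to r$ so that the triple lies in $\mathcal P$. Along this choice,
\[
\Psi_\mu\to\frac1{r^2}\Big(\kappa^2+\beta^2-\frac{1+2\beta_+^3}{3}
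-\frac1{4\pi}\int(y^2+\beta^2)U\,dy\Big)+\frac1{4\pi}\int(1-e^{-U})\,dy .
\]
By \eqref{eq:moments}, the bracket vanishes and the last term is $\eta^*$.
Hence $\liminf_{\mu\to\infty}J(\mu)\ge1-\eta^*$.

\emph{Step 3: a scalar prototype.} Given $\epsilon>0$, increase $\varphi$
slightly, so that $0<v(\varphi)<\kappa^2$ and
$\eta(\varphi)>\eta^*-\epsilon/2$. Apply Lemma~\ref{lem:rational} to
$\rho[U,B]$, with $B=(s-\beta)/(s+\beta)$ if $\beta>0$ and $B=1$ otherwise. By
\eqref{eq:sum} and \eqref{eq:moments}, this function has $M=1$ and
$v=v(\varphi)$. We obtain a rational $\rho$ that satisfies \eqref{eq:inf} with
a parameter $v_0\in(0,\kappa^2)$ and has
$\frac1{4\pi}\int(1-|\rho|^2)\,dy>\eta^*-\epsilon/2$.

The function $K_0=(1+\rho)/(1-\rho)-s$ is PR, with $sK_0\to v_0$. Applying
\eqref{eq:cauchy} to $1-\rho$ gives
\[
J_0:=\frac1\pi\int\frac{dy}{|\jj y+1+K_0(\jj y)|^2}
=\frac1{4\pi}\int|1-\rho|^2dy
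=1-\frac1{4\pi}\int(1-|\rho|^2)\,dy<1-\eta^*+\frac\epsilon2 .
\]
By dominated convergence, this bound on $J_0$ survives replacing $K_0(s)$ by
$K_0(s+\epsilon')$ for a small $\epsilon'>0$. We may thus assume that $K_0$ is
stable and that $\re K_0>0$ for $\re s\ge0$.

\emph{Step 4: the controller.} Let $(A_0,B_0,C_0)$ be a minimal realization of
$K_0$, and let $\delta>0$. In normalized time, inverter $i$ runs
\begin{gather*}
\dot\chi_i=A_0\chi_i-B_0\omega_i-m\tau\sum_jb_{ij}(\zeta_i-\zeta_j),\qquad
\dot\zeta_i=\chi_i,\\
\dot\psi_i=-(\kappa^2-v_0)\omega_i-\delta m\tau\sum_jb_{ij}(\psi_i-\psi_j),
\qquad \Omega_i=C_0\chi_i+\psi_i .
\end{gather*}
Like the mean phase angle, the mean of the $\zeta_i$ affects no other state.
On a mode $\mu\ge0$, the controller has the transfer function
\[
K=K_0(s+\mu/s)+K_1,\qquad K_1=\frac{\kappa^2-v_0}{s+\delta\mu}.
\]
Here $sK\to\kappa^2$ at infinity. For $\re s\ge0$, $K$ is analytic with
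$\re K>0$, apart from a pole at $s=0$ when $\mu=0$. So $R=\kappa^2/K-s$ is
proper, stable and PR, and $R(0)=0$ exactly when $\mu=0$. The corresponding
layer is admissible.

Now let $\mu>0$ and $y=\xi-\mu/\xi$. On the axis, the modal entry $g$ of $G$
satisfies $sg=1/(Z_0+K_1)$, where $Z_0=\jj y+1+K_0(\jj y)$ has real part at
least $1$. Let $\vartheta=|\arg K_1|$, so that
$\tan\vartheta=|\xi|/(\delta\mu)$. The angle between $Z_0$ and $K_1$ is at
most $\pi/2+\vartheta$, whence $|Z_0+K_1|\ge|Z_0|\cos\vartheta$. We use this
bound for $|\xi|\le\sqrt\delta\,\mu$, and $|Z_0+K_1|\ge1$ elsewhere. This gives
\[
2\mu\|g\|_2^2\le\Big(1+\frac1\delta\Big)\frac1\pi\int\frac1{|Z_0|^2}
\frac{\mu\,d\xi}{\xi^2}+\frac2{\pi\sqrt\delta}
=\Big(1+\frac1\delta\Big)J_0+\frac2{\pi\sqrt\delta}.
\]
For the equality, note that $\xi\mapsto-\mu/\xi$ preserves $y$ and exchanges
the measures $d\xi$ and $\mu\xi^{-2}d\xi$. Their sum is $dy$, and $y$ covers
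the real line twice.

For a large $\delta$ that does not depend on $\mu$, the bound is at most
$1-\eta^*+\epsilon$. Summing over the modes proves Theorem~\ref{thm:local}.
Since $1-2sg$ is feasible and $\epsilon$ is arbitrary, \eqref{eq:weak} gives
$J(\mu)\le1-\eta^*$ for all $\mu$. With Step 2, this proves
Theorem~\ref{thm:dense}. \qed

\subsection{Proof of Corollary~\ref{cor:smallk}}
Fix $\mu$, let $\kappa\to\infty$, and put
$h^2=\frac73(\mu+\kappa^2-\frac13)$. Take
$u=15\pi h^{-5}\xi^2(h^2-\xi^2)_+$ and $B=1$. By \eqref{eq:sum} and
\eqref{eq:sumx}, we have $M=1$, $v=\mu+\kappa^2$ and $x=5/h^2$. So $\rho[u,1]$
is feasible for large $\kappa$, and
\[
\frac{J(\mu)}{\mu}\le\frac1{4\pi}\int\frac{u-1+e^{-u}}{\xi^2}\,d\xi
\le\frac1{8\pi}\int\frac{u^2}{\xi^2}\,d\xi=\frac{30\pi}{7h^3}.
\]
For the lower bound, take $P=1-c\xi^2(h^2-\xi^2)$. This corresponds to
$\nu=c^{-1/4}$ and $\beta=-(2\nu^2-h^2)^{1/2}$. For $c$ of order $h^{-5}$ and
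large $h$, $\beta$ is real and $1-P=O(1/h)$ on $|\xi|\le h$. By continuity,
\eqref{eq:Pset} therefore holds for some $c=(1+o(1))15\pi h^{-5}$. Using
$1-P+P\ln P=(\frac12+o(1))(1-P)^2$, we get
\[
\frac{J(\mu)}{\mu}\ge\frac{1-\Psi_\mu}{\mu}
=\frac47ch^2-(1+o(1))\frac{30\pi}{7h^3}=(1+o(1))\frac{30\pi}{7h^3}.
\]
It remains to insert $h^2\sim7\tau/(3k)$ and $\sum_n\mu_n=m\tau\tr L_B$ into
\eqref{eq:main}. \qed

\begin{thebibliography}{99}\small
\bibitem{SP2013} J.~W. Simpson-Porco, F.~D\"orfler and F.~Bullo,
``Synchronization and power sharing for droop-controlled inverters in islanded
microgrids,'' \emph{Automatica}, vol.~49, 2013.
\bibitem{TBG2015} E.~Tegling, B.~Bamieh and D.~F. Gayme, ``The price of
synchrony: Evaluating the resistive losses in synchronizing power networks,''
\emph{IEEE Trans. Control Netw. Syst.}, vol.~2, 2015.
\bibitem{TASS2016} E.~Tegling, M.~Andreasson, J.~W. Simpson-Porco and
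H.~Sandberg, ``Improving performance of droop-controlled microgrids through
distributed PI-control,'' \emph{American Control Conf.}, 2016.
arXiv:1601.08017.
\bibitem{WDJ2016} X.~Wu, F.~D\"orfler and M.~R. Jovanovi\'c, ``Topology
identification and design of distributed integral action in power networks,''
\emph{American Control Conf.}, 2016, pp.~5921--5926.
\bibitem{ATSJ2017} M.~Andreasson, E.~Tegling, H.~Sandberg and K.~H. Johansson,
``Coherence in synchronizing power networks with distributed integral
control,'' arXiv:1703.10425.
\bibitem{FTS2018} H.~Flamme, E.~Tegling and H.~Sandberg, ``Performance
limitations of distributed integral control in power networks under noisy
measurements,'' arXiv:1709.08893.
\bibitem{PSMD2019} B.~K. Poolla, J.~W. Simpson-Porco, N.~Monshizadeh and
F.~D\"orfler, ``Quadratic performance analysis of secondary frequency
controllers,'' arXiv:1909.02792.
\bibitem{SDF2017} J.~Schiffer, F.~D\"orfler and E.~Fridman, ``Robustness of
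distributed averaging control in power systems: Time delays \& dynamic
communication topology,'' arXiv:1607.07743.
\bibitem{Bode} H.~W. Bode, \emph{Network Analysis and Feedback Amplifier
Design}. Van Nostrand, 1945.
\bibitem{Fano} R.~M. Fano, ``Theoretical limitations on the broadband matching
of arbitrary impedances,'' \emph{J. Franklin Inst.}, vol.~249, 1950.
\bibitem{Scruggs2025} J.~T. Scruggs, ``Optimal $\mathbb H_2$ control with
passivity-constrained feedback: Convex approach,'' arXiv:2505.10811.
\bibitem{HvF1991} N.~W. Hagood and A.~von Flotow, ``Damping of structural
vibrations with piezoelectric materials and passive electrical networks,''
\emph{J. Sound Vib.}, vol.~146, 1991.
\bibitem{AdIP2002} S.~Alessandroni, F.~dell'Isola and M.~Porfiri, ``A revival
of electric analogs for vibrating mechanical systems aimed to their efficient
control by PZT actuators,'' \emph{Int. J. Solids Struct.}, vol.~39, 2002.
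\bibitem{Garnett} J.~B. Garnett, \emph{Bounded Analytic Functions}. Academic
Press, 1981.
\bibitem{AV} B.~D.~O. Anderson and S.~Vongpanitlerd, \emph{Network Analysis
and Synthesis}. Prentice-Hall, 1973.
\bibitem{Luenberger} D.~G. Luenberger, \emph{Optimization by Vector Space
Methods}. Wiley, 1969.
\end{thebibliography}
\end{document}
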